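# The number of clusters needed to reach the column generation bound for minimum sum-of-squares clustering

Claude

*Autonomous unpublished manuscript*

**Abstract** Minimum sum-of-squares clustering (MSSC) asks for a partition of $n$ points of $\mathbb R^s$ into $k$ clusters with least total squared distance to the centroids. Column generation algorithms for MSSC rely on the lower bound given by a set partitioning relaxation. We ask how many clusters a true partition needs in order to cost no more than this bound, with no error term. The answer is bounded independently of $n$. With $d=\min\{k,s\}$, we show that $k(\ln d+9)$ clusters always suffice, and that $(1-o(1))\,k\ln d$ clusters are necessary in the worst case as $d\to\infty$. The bound is exact for all data if and only if $k\le2$ or $s=1$. In fixed dimension, the partition is found in deterministic polynomial time. In the plane, it has fewer than $10k$ clusters and costs at most the optimum for $k$ clusters.

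**Keywords** clustering, sum-of-squares, column generation, integrality gap, bicriteria approximation

## 1 Introduction

Minimum sum-of-squares clustering (MSSC), or the $k$-means problem, groups $n$ entities located in $\mathbb R^s$ into $k$ clusters, each entity being charged its squared distance to the centroid of its cluster. We write $f_k$ for the optimal cost. Computing it is NP-hard for two clusters in general dimension [2], and for general $k$ in the plane [19].

The exact algorithm of du Merle et al. [12] solves by column generation a linear program with one variable per cluster. We write $\ell_k\le f_k$ for its value. Aloise, Hansen and Liberti [3] treated the auxiliary problem geometrically and reached more than 2300 entities. Sudoso and Aloise [21] later reached about 6000 in the plane. These algorithms depend on the quality of $\ell_k$. In the tables of [3], the gap at the root is usually zero and never exceeds 0.04%.

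The usual measure of such a bound is the ratio $f_k/\ell_k$. It can exceed 1.21 [14], and constant upper bounds come from the study of approximation algorithms (see [1], and [4] for recent work). Here we measure the gap in clusters instead. Let $M(k,s)$ be the smallest $m$ such that

$$f_m\le \ell_k\qquad\text{for every finite data set in }\mathbb R^s .$$

It is not clear that such an $m$ exists, since any fixed number of additional clusters may lower the cost by an arbitrarily small fraction.

The earlier results known to us either depend on $n$ or lose a factor in the cost. For arbitrary assignment costs, Chrobak et al. [7] reach the value of the linear relaxation with $O(k\log n)$ centers. Young [22] recently reduced this number to $k(1+2\ln(n/k))$, which is the closest result to ours. For MSSC, Makarychev et al. [20] come within a factor $1+\varepsilon$ of the relaxation with $O(k\log(1/\varepsilon))$ centers. Hsu and Telgarsky [16] obtain the same tradeoff with respect to $f_k$ by a greedy method. In fixed dimension, local search gives $k$ centers of cost at most $(1+\varepsilon)f_k$ in polynomial time [9,13]. None of the last four results allows $\varepsilon=0$.

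Let $d=\min\{k,s\}$. We prove the following.

(i) $M(k,s)\le k(\ln d+9)$ for all $k$ and $s$.

(ii) $M(k,s)\ge k(\ln d-4\ln\ln d-C)$ for $d\ge3$, where $C$ is an absolute constant. Hence $M(k,s)=(1+o(1))\,k\ln d$ as $d\to\infty$.

(iii) $M(k,s)=k$ if and only if $k\le2$ or $s=1$.

(iv) For fixed $s$ and rational data, a partition with at most $k(\ln d+9)$ clusters and cost at most $\ell_k$ can be found in deterministic polynomial time, with $k\ge3$ part of the input.

The main idea for (i) is to charge the rounding error to a quantity $W$ that measures how scattered the fractional centers are, rather than to $\ell_k$. A crude rounding loses at most $4W$. On the other hand, the same scatter allows a fractional solution with $5k/2$ centers to beat $\ell_k$ by $W/(8\pi d)$. The loss and the gain are within a factor $O(d)$ of each other, so about $k\ln d$ greedy steps turn one into the other.

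Section 2 recalls the relaxation and its auxiliary problem. Section 3 gives the rounding algorithm, and Section 4 shows that its number of clusters is asymptotically best possible. Section 5 determines when no additional cluster is needed. Section 6 concludes.

## 2 Column generation bound revisited

The entities are at points $p_1,\dots,p_n\in\mathbb R^s$, which may coincide. For a finite nonempty set $Y$ of centers, let

$$F(Y)=\sum_{i=1}^n\min_{y\in Y}\|p_i-y\|^2 .$$

Then $f_m=\min_{|Y|\le m}F(Y)$ is the least cost of a partition into at most $m$ clusters.

Let $C_t$, $t\in T$, be the nonempty subsets of $\{1,\dots,n\}$. Cluster $C_t$ has size $n_t$, centroid $y_t$ and cost $c_t$. For every $y\in\mathbb R^s$,

$$\sum_{i\in C_t}\|p_i-y\|^2=c_t+n_t\|y-y_t\|^2. \tag{1}$$

Writing $T_i=\{t: i\in C_t\}$, the column generation bound is

$$\ell_k=\min\Big\{\sum_{t\in T}c_tz_t:\ \sum_{t\in T_i}z_t=1\ \ \forall i,\quad \sum_{t\in T}z_t\le k,\quad z\ge0\Big\}. \tag{2}$$

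Removing an entity from a cluster, or splitting a cluster, never increases the cost. So for $k\le n$ the value is unchanged if covering constraints are used, or if $\sum_t z_t=k$ is imposed, as in the formulations of [3]. The dual of (2) is

$$\ell_k=\max\Big\{\sum_{i=1}^n\lambda_i-k\sigma:\ \sum_{i\in C_t}\lambda_i-\sigma\le c_t\ \ \forall t,\quad \sigma\ge0\Big\}. \tag{3}$$

### 2.1 Auxiliary problem

In the geometric form used in [3], the auxiliary problem is to compute

$$G(\lambda)=\max_{y\in\mathbb R^s}\sum_{i=1}^n\big(\lambda_i-\|p_i-y\|^2\big)^+=\max\Big\{0,\ \max_{t\in T}\Big(\sum_{i\in C_t}\lambda_i-c_t\Big)\Big\}. \tag{4}$$

The maximum over $y$ is attained at a centroid. A pair $(\lambda,\sigma)$ is feasible in (3) if and only if $\sigma\ge G(\lambda)$.

Problem (4) has a second use. If $\lambda_i=\min_{y\in Y}\|p_i-y\|^2$, adding a maximizing centroid to $Y$ decreases $F(Y)$ by exactly $G(\lambda)$. We call this a *greedy step*. Insertions of this kind underlie the global $k$-means heuristics [6,17].

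### 2.2 Fractional systems of centers

A *fractional system* consists of a finite measure $\nu$ on $\mathbb R^s$ and a probability measure $\alpha_i\le\nu$ for each entity. Its *mass* is $\nu(\mathbb R^s)$, and its *cost* is $\sum_i\int\|p_i-y\|^2\,d\alpha_i(y)$. With $\delta_y$ the unit mass at $y$, an optimal solution $z$ of (2) gives the system

$$\nu=\sum_{t\in T}z_t\delta_{y_t},\qquad \alpha_i=\sum_{t\in T_i}z_t\delta_{y_t}, \tag{5}$$

of mass at most $k$ and cost $\ell_k$.

The next proposition is the standard comparison of greedy steps with a fractional solution (cf. [10,22]).

**Proposition 1** *Suppose that some fractional system has mass at most $K$ and cost at most $c$.*

*(a) If $K\le k$, then $\ell_k\le c$.*

*(b) A greedy step from $Y$ to $Y'$ satisfies $F(Y')-c\le(1-1/K)(F(Y)-c)$.*

*Proof* For every $\lambda\in\mathbb R^n$,

$$K\,G(\lambda)\ge\sum_i\int(\lambda_i-\|p_i-y\|^2)^+d\nu\ge\sum_i\int(\lambda_i-\|p_i-y\|^2)\,d\alpha_i\ge\sum_i\lambda_i-c .$$

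For (a), apply this to an optimal solution of (3). For (b), apply it to the vector $\lambda$ of the greedy step, whose sum is $F(Y)$. □

## 3 A geometric rounding algorithm

Algorithm 1 starts by selecting disjoint balls of large fractional weight, as in the filtering method of Lin and Vitter [18]. Here the balls surround the fractional centers, and their radii do not involve the distances to the entities. Throughout this section, indices $t$ and $u$ range over the support of $z$.

**Algorithm 1**

1. Find an optimal solution $z$ of (2).
2. For each $t$, find the smallest $\rho_t\ge0$ such that $\sum_{u:\,\|y_u-y_t\|\le\rho_t}z_u\ge 1/2$.
3. Set $Y=\emptyset$ and scan the indices by nondecreasing $\rho_t$. Add $y_t$ to $Y$ unless a point of $Y$ is at distance at most $2\rho_t$ from it.
4. While $F(Y)>\ell_k$, perform a greedy step.
5. Assign each entity to a nearest point of $Y$.

The radii exist because $\sum_u z_u\ge1$. The analysis is expressed in terms of

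$$W=\sum_t z_tn_t\rho_t^2=\sum_{i=1}^n\sum_{t\in T_i}z_t\rho_t^2 .$$

**Proposition 2** *After step 3, $|Y|\le2k$ and $F(Y)\le\ell_k+4W$.*

*Proof* If $y_u$ is selected before $y_t$, then $\|y_t-y_u\|>2\rho_t\ge\rho_t+\rho_u$. The closed balls of radii $\rho_t$ around the selected centers are thus disjoint. Each has weight at least $1/2$, so $|Y|\le2k$.

For each $t$ there is $y_t'\in Y$ with $\|y'_t-y_t\|\le2\rho_t$. By the constraints of (2) and by (1),

$$F(Y)\le\sum_i\sum_{t\in T_i}z_t\|p_i-y_t'\|^2=\sum_tz_t\big(c_t+n_t\|y_t'-y_t\|^2\big)\le\ell_k+4W. \qquad □$$

### 3.1 Going below the bound

Comparison with (5) only shows that greedy steps approach $\ell_k$ geometrically. To prove that they reach it, we construct a cheaper system. For each entity we keep the mean of $\alpha_i$ and reduce its variance. The saving then does not depend on where the entity lies.

**Proposition 3** *There is a fractional system of mass at most $5k/2$ and cost at most $\ell_k-W/(8\pi d)$.*

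*Proof* For each ordered pair $(t,u)$, let $\beta^0_{tu}=\frac12(\delta_{y_t}+\delta_{y_u})$. The measures in (5) satisfy $\alpha_i=\sum_{t,u\in T_i}z_tz_u\beta^0_{tu}$. We will choose probability measures $\beta_{tu}$ with the same mean as $\beta^0_{tu}$, and set

$$\alpha_i'=\sum_{t,u\in T_i}z_tz_u\beta_{tu}.$$

As the means agree, the saving

$$\Delta_{tu}=\int\|x-y\|^2d\beta^0_{tu}(y)-\int\|x-y\|^2d\beta_{tu}(y) \tag{6}$$

is the same for all $x\in\mathbb R^s$.

Call $(t,u)$ *distant* if $\|y_u-y_t\|\ge\rho_t>0$. For the other pairs we take $\beta_{tu}=\beta^0_{tu}$. For distant pairs we will ensure that

$$\Delta_{tu}\ge\frac{\rho_t^2}{4\pi d}. \tag{7}$$

Let us check that (7) gives the claimed cost. Fix $i$ and $t\in T_i$ with $\rho_t>0$. By minimality of $\rho_t$, the indices $u$ with $\|y_u-y_t\|<\rho_t$ have total weight less than $1/2$. So the indices $u\in T_i$ for which $(t,u)$ is distant have weight at least $1/2$. The total saving is therefore

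$$\sum_i\sum_{t,u\in T_i}z_tz_u\Delta_{tu}\ge\sum_i\sum_{t\in T_i}\frac{z_t\rho_t^2}{8\pi d}=\frac W{8\pi d}.$$

It remains to define $\beta_{tu}$ for a distant pair so that (7) holds, and to dominate all the $\alpha'_i$ by one measure of mass at most $5k/2$. Write $D=\|y_u-y_t\|$.

*Case $d=k$.* Take

$$\beta_{tu}=\Big(1-\frac1k\Big)\beta^0_{tu}+\frac1k\,\delta_{(y_t+y_u)/2}.$$

Then $\Delta_{tu}=D^2/(4k)$, which gives (7). Every $\alpha_i'$ is dominated by $\nu+\frac1k\sum_{t,u}z_tz_u\delta_{(y_t+y_u)/2}$, whose mass is at most $2k$.

*Case $d=s$.* For $\rho_t>0$, let $\gamma_t$ be the Gaussian distribution with mean $y_t$ and independent coordinates of standard deviation $\rho_t/(s\sqrt{2\pi})$. Let $\gamma_{tu}$ be $\gamma_t$ conditioned on the half-space $(y-y_t)\cdot(y_u-y_t)\ge0$, so that $\gamma_{tu}\le2\gamma_t$.

A standard normal variable has mean absolute value $\sqrt{2/\pi}$. Hence $\gamma_{tu}$ has mean $y_t+\theta(y_u-y_t)$, where

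$$\theta=\frac{\rho_t}{\pi sD}\le\frac1\pi .$$

By symmetry, conditioning does not change the second moment about $y_t$, which is $\rho_t^2/(2\pi s)$. Take

$$\beta_{tu}=w\gamma_{tu}+(1-w)\delta_{y_u},\qquad w=\frac1{2(1-\theta)}\in\Big[\frac12,\frac34\Big].$$

Its mean is $y_u+w(1-\theta)(y_t-y_u)=(y_t+y_u)/2$, as required. We evaluate (6) at $x=y_u$, using $D^2/2=w(1-\theta)D^2$ and $D\ge\rho_t$:

$$\Delta_{tu}=\frac{D^2}2-w\Big(D^2-2\theta D^2+\frac{\rho_t^2}{2\pi s}\Big)=w\Big(\frac{\rho_tD}{\pi s}-\frac{\rho_t^2}{2\pi s}\Big)\ge\frac{\rho_t^2}{4\pi s}.$$

This is (7). Finally, $\beta_{tu}\le\beta^0_{tu}+\frac32\gamma_t$, and $\gamma_t$ does not depend on $u$. So every $\alpha_i'$ is dominated by $\nu+\frac32\sum_{t:\rho_t>0}z_t\gamma_t$, whose mass is at most $5k/2$. □

This system is used only in the analysis. Algorithm 1 never constructs it.

### 3.2 Number of clusters

**Proposition 4** *For $k\ge3$, Algorithm 1 returns a partition with at most $k(\ln d+9)$ clusters and cost at most $\ell_k$.*

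*Proof* If $W=0$, Proposition 2 shows that no greedy step is needed. Otherwise let $\Delta=W/(8\pi d)$. After step 3 we have $F(Y)-\ell_k\le32\pi d\Delta$. Set

$$j_1=\lceil k\ln(48\pi d)\rceil,\qquad j_2=\Big\lceil\frac{5k}2\ln\frac53\Big\rceil,$$

and suppose that the algorithm performs at least $j_1+j_2$ greedy steps.

Apply Proposition 1(b) with the system (5) to the first $j_1$ steps. After them,

$$F(Y)-\ell_k\le e^{-j_1/k}\,32\pi d\Delta\le\tfrac23\Delta,$$

that is, $F(Y)-(\ell_k-\Delta)\le\frac53\Delta$. Apply it with the system of Proposition 3 to the next $j_2$ steps. After them,

$$F(Y)-(\ell_k-\Delta)\le e^{-2j_2/(5k)}\,\tfrac53\Delta\le\Delta .$$

Thus $F(Y)\le\ell_k$ and the algorithm stops. Since $\ln(48\pi)+\frac52\ln\frac53<6.3$, the number of centers is at most

$$2k+j_1+j_2\le k\ln d+8.3k+2\le k(\ln d+9). \qquad □$$

This proves (i) for $k\ge3$. Smaller values of $k$ are covered by Proposition 9.

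The freedom to place centers anywhere is essential. Suppose that they must be chosen among the unit coordinate vectors of $\mathbb R^{2r}$, and that the entities are the 0-1 vectors with $r$ ones. Weight $1/r$ on each site gives mass 2 and serves every entity at the least possible cost $r-1$. Any $r$ sites leave some entity at cost $r+1$. With prescribed sites, therefore, no bound depending on $k$ alone exists, even for $k=2$.

### 3.3 Fixed dimension

**Proposition 5** *For fixed $s$, rational points and $3\le k\le n$, Algorithm 1 can be implemented in deterministic polynomial time.*

*Proof* We solve (4) by enumerating regions, as is done in the plane in [3]. The set $S(y)=\{i:\|p_i-y\|^2\le\lambda_i\}$ is determined by the position of $(y,\|y\|^2)$ with respect to $n$ rational hyperplanes of $\mathbb R^{s+1}$. Their arrangement has $O(n^{s+1})$ faces, which can be listed in polynomial time. If $G(\lambda)>0$ and $y$ is a maximizer, then $S(y)$ is an optimal cluster in (4). It therefore suffices to evaluate one cluster per face.

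This gives a polynomial separation algorithm for (3), whose constraints have polynomial encoding length. The ellipsoid method then yields, in polynomial time, an optimal solution of (2) with polynomial support [15, Chapter 6].

Steps 2 and 3 only compare rational squared distances. By Proposition 4, step 4 solves (4) polynomially many times. All centers are centroids of clusters, so their encoding lengths remain polynomial. □

This proves (iv), the case $k>n$ being trivial. In the plane, the number of clusters is at most $(9+\ln2)k<10k$.

## 4 A lower bound in general Euclidean space

We now show that the term $k\ln d$ is necessary. The entities will be incidence vectors of sets, as in the hardness reductions of [5,8]. The difficulty is that a partition may leave some sets uncovered and compensate by moving its centers. We need an estimate for arbitrary clusters that is precise enough to exclude this.

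Let $b\ge3$ be an integer, $\varepsilon=1/b$ and $r=\lceil2b\ln^3b\rceil$. A *block* has one entity for each $\omega\in\{1,\dots,b\}^r$. Let $X_j=1$ if $\omega_j=1$, and $X_j=0$ otherwise. The entity is placed at

$$U=(X_1-\varepsilon,\dots,X_r-\varepsilon).$$

For a uniformly random entity, the $X_j$ are independent Bernoulli variables with mean $\varepsilon$. All costs in this section are divided by $b^r$.

For a subset $A$ of the block with probability $\mu$ and centroid $v$, let $g(A)=\mu\|v\|^2$, with $g(\emptyset)=0$. Put $V=\mathbb E\|U\|^2$. By (1), a partition $A_1,\dots,A_h$ of the block costs $V-\sum_l g(A_l)$.

### 4.1 The contribution of one cluster

**Proposition 6** *Let $A$ have probability $\mu>0$ and centroid $v$. Let $J$ be a set of coordinates, and let $a\geq 0$ satisfy $|v_j|\le a$ for all $j\in J$. Then*

$$\mu\sum_{j\in J}v_j^2\le\Big(a+\frac14\Big)\mu+9\varepsilon^2 .$$

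*Proof* All sums are over $J$. Define

$$\phi=\sum_jv_j^2,\qquad Z=\sum_jv_jU_j,\qquad Q=\sum_jv_j^2X_j,\qquad R=\sum_{j\ne l}v_jv_lU_jU_l .$$

We have $\mathbb E[Z\mid A]=\phi$ and $U_j^2\le X_j+\varepsilon^2$. Therefore

$$\phi^2\le\mathbb E[Z^2\mid A]\le\mathbb E[Q\mid A]+\varepsilon^2\phi+\mathbb E[R\mid A]. \tag{8}$$

Independence gives $\mathbb ER^2\le2\varepsilon^2\phi^2$. By the Cauchy–Schwarz inequality, $\mathbb E[R\mid A]\le\sqrt2\,\varepsilon\phi/\sqrt\mu$.

Next, $Q^2\le a^2Q+\sum_{j\ne l}v_j^2v_l^2X_jX_l$. The last sum is nonnegative and has mean at most $\varepsilon^2\phi^2$. Hence

$$\mathbb E[Q\mid A]^2\le a^2\,\mathbb E[Q\mid A]+\varepsilon^2\phi^2/\mu .$$

For nonnegative numbers, $x^2\le Bx+B'$ implies $x\le B+\sqrt{B'}$. So $\mathbb E[Q\mid A]\le a^2+\varepsilon\phi/\sqrt\mu$.

Since $1+\varepsilon+\sqrt2\le3$, inequality (8) now gives $\phi^2\le a^2+3\varepsilon\phi/\sqrt\mu$. It follows that $\phi\le a+3\varepsilon/\sqrt\mu$. Multiply by $\mu$ and use $3\varepsilon\sqrt\mu\le\mu/4+9\varepsilon^2$. □

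**Proposition 7** *For every cluster $A$ of the block, there is a coordinate $j$ such that*

$$g(A)\le\Pr(A)-\tfrac14\Pr(A\cap\{X_j=0\})+10\varepsilon^2 .$$

*Proof* Let $A$ have probability $\mu$ and centroid $v$. If all $|v_j|\le1/2$, Proposition 6 gives $g(A)\le\frac34\mu+9\varepsilon^2$, and any $j$ will do.

Otherwise, as all coordinates of $v$ are at least $-\varepsilon$, some $v_j$ exceeds $1/2$. Split $A$ into $A_0$ and $A_1$ according to the value of $X_j$, with probabilities $\mu_0$ and $\mu_1$. Then $\mu_1/\mu\ge v_j>1/2$, so

$$\mu v_j^2\le\frac{\mu_1^2}\mu=\mu_1-\frac{\mu_0\mu_1}{\mu}\le\mu_1-\frac{\mu_0}2 .$$

Define $g'$ as $g$, but with coordinate $j$ omitted. Convexity of the squared norm gives $g'(A)\le g'(A_0)+g'(A_1)$. Proposition 6 with $a=1$ gives $g'(A_0)\le\frac54\mu_0+9\varepsilon^2$.

For any unit vector $e$ with $e_j=0$, the variable $e\cdot U$ is independent of $X_j$. Thus

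$$\big(\mathbb E[(e\cdot U)\mathbf 1_{A_1}]\big)^2\le\mu_1\,\mathbb E[(e\cdot U)^2X_j]\le\mu_1\varepsilon^2 .$$

Maximizing over $e$ shows that $g'(A_1)\le\varepsilon^2$. Adding the three estimates, we obtain

$$g(A)=\mu v_j^2+g'(A)\le\mu_1+\tfrac34\mu_0+10\varepsilon^2. \qquad □$$

Now consider a partition of the block into $h$ clusters, and select one coordinate for each cluster by Proposition 7. With probability at least $(1-\varepsilon)^h$, all the selected $X_j$ vanish. Summing over the clusters, we find that the partition costs at least

$$V-1+\tfrac14(1-\varepsilon)^h-10h\varepsilon^2 . \tag{9}$$

### 4.2 Comparison with the relaxation

**Proposition 8** *There is an absolute constant $C$ such that $M(k,s)\ge k(\ln d-4\ln\ln d-C)$ whenever $d\ge3$.*

*Proof* We first give a fractional system for one block. Let $N=\sum_jX_j$ and $q=(1-1/\ln b)\,r\varepsilon$. By the Chernoff bound,

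$$\Pr(N<q)\le\exp\Big(-\frac{r\varepsilon}{2\ln^2b}\Big)\le\varepsilon .$$

Put mass 1 at the origin and mass $1/q$ at each point $(1-\varepsilon)\mathbf e_j$, where $\mathbf e_j$ is the $j$th unit coordinate vector. The total mass is

$$K=1+\frac b{1-1/\ln b}.$$

An entity with $N\ge q$ is spread uniformly over the $N$ points $(1-\varepsilon)\mathbf e_j$ for which $X_j=1$, and pays $\|U\|^2-(1-\varepsilon)^2$. Any other entity is sent to the origin and pays $\|U\|^2$. The cost is at most

$$V-(1-\varepsilon)^3\le V-1+3\varepsilon. \tag{10}$$

By enlarging $C$, we may assume that $d$ is large. Take $b=\lfloor d/(3\ln^3d)\rfloor$, so that $r\le d\le s$, and let $H=\lfloor k/K\rfloor$. We have $K=b(1+O(1/\ln d))$ and $K/k=O(1/\ln^3d)$, whence

$$H(b-1)\ge k\big(1-O(1/\ln d)\big). \tag{11}$$

The instance consists of $H$ translates of the block in $\mathbb R^s$. They are placed so far apart that any cluster meeting two of them costs more than $HV$. By (10) and Proposition 1(a), $\ell_k\le H(V-1+3\varepsilon)\le HV$.

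Suppose that a partition into $m$ clusters costs at most $\ell_k$. Then each cluster lies in one block. Let $h=m/H$ be the average number of clusters per block. Expression (9) is convex in $h$, so comparison with (10) gives

$$(1-\varepsilon)^h\le12\varepsilon+40h\varepsilon^2 .$$

Either $h>b\ln b$, or the right-hand side is at most $(12+40\ln b)/b$. As $1-\varepsilon\ge e^{-1/(b-1)}$, in both cases

$$h\ge(b-1)\big(\ln b-\ln(12+40\ln b)\big)\ge(b-1)\big(\ln d-4\ln\ln d-O(1)\big).$$

Multiplying by $H$ and using (11) completes the proof. □

This proves (ii). Coincident entities play no special role, since $f_m$ and $\ell_k$ are continuous in the data and a strict inequality $f_m>\ell_k$ survives small perturbations.

## 5 Exactness of the bound

Any $k$ distinct points show that $M(k,s)\ge k$. So $M(k,s)=k$ means that $\ell_k=f_k$ for all data in $\mathbb R^s$.

### 5.1 Two clusters

All instances with $k=2$ in the tables of [3] are solved without branching. The following result shows that their gap had to be zero. In contrast, the compact linear relaxation studied in [11] can have a gap for two clusters.

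**Proposition 9** *In every dimension, $\ell_k\ge f_1-(k-1)(f_1-f_2)$. In particular, $\ell_1=f_1$ and $\ell_2=f_2$.*

*Proof* Translate the data so that $\sum_ip_i=0$. Then $f_1=\sum_i\|p_i\|^2$. Let $B=f_1-f_2\ge 0$.

If $n_t<n$, the complement of $C_t$ has centroid $-n_ty_t/(n-n_t)$. By (1), the corresponding bipartition costs $f_1-nn_t\|y_t\|^2/(n-n_t)$. This is at least $f_2$, so

$$n_t\|y_t\|^2\le B\,(1-n_t/n).$$

The inequality also holds when $n_t=n$, as then $y_t=0$. Set

$$\lambda_i=\|p_i\|^2+B/n,\qquad\sigma=B .$$

For every $t$,

$$\sum_{i\in C_t}\lambda_i-\sigma=c_t+n_t\|y_t\|^2-B(1-n_t/n)\le c_t .$$

Thus $(\lambda,\sigma)$ is feasible in (3), with value $f_1-(k-1)B$. □

By [2], it follows that computing $\ell_2$ is NP-hard when the dimension is part of the input.

### 5.2 Three or more clusters

**Proposition 10** *For $k\ge3$, $M(k,s)=k$ if and only if $s=1$.*

*Proof* For $s=1$ we use the standard rounding for location problems on a line. Let $z$ be optimal in (2), with total weight $\kappa\le k$. Arrange the columns by nondecreasing $y_t$ as consecutive intervals of lengths $z_t$ in $[0,\kappa)$, and let $y(x)=y_t$ on the interval of $t$.

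The function $(p_i-y(x))^2$ is first nonincreasing and then nondecreasing. Among sets of measure 1, its integral is therefore smallest on some half-open interval $I_i$. That integral is at most $\sum_{t\in T_i}z_t(p_i-y_t)^2$.

Choose $\tau$ uniformly in $[0,1)$, and open the centers $y(x)$ for $x\in(\tau+\mathbb Z)\cap[0,\kappa)$. There are at most $k$ of them. Exactly one such $x$ lies in $I_i$, and it is uniform there. The expected cost is thus at most $\ell_k$.

For $s\ge2$, first let $k=3$. Consider the following 18 entities in the plane.

| site | $q_0=(1,0)$ | $q_1=(0,1)$ | $q_2=(0,-1)$ | $q_3=(2,0)$ | $q_4=(4,0)$ |
|---|---|---|---|---|---|
| entities | 1 | 5 | 4 | 4 | 4 |

Put mass $1/2$ at each of $q_1,\dots,q_4$, $(0,0)$ and $(3,0)$. Each of the 17 entities at $q_1,\dots,q_4$ uses its own site and a center at distance 1, and pays $1/2$. The entity at $q_0$ uses $(0,0)$ and $q_3$, and pays 1. By Proposition 1(a), $\ell_3\le9.5$.

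Some optimal partition keeps coincident entities together, and it must merge two of $q_1,\dots,q_4$. Any pair other than $\{q_1,q_2\}$ and $\{q_3,q_4\}$ has squared distance at least 5, so merging it costs at least 10. Merging both of these two pairs costs at least 16.

If exactly one of the two is merged, $q_0$ must join one of the three resulting clusters. The least cost is then $80/9+4/5>9.6$ for $\{q_1,q_2\}$, and $8+8/5=9.6$ for $\{q_3,q_4\}$. Hence $f_3=9.6>\ell_3$.

For $k>3$, add $k-3$ entities sufficiently far from these and from each other. Then $\ell_k\le9.5$ and $f_k=9.6$. □

Propositions 9 and 10 prove (iii).

## 6 Conclusions

In the worst case, the gap of the column generation bound for MSSC is closed by $(1+o(1))\,k\ln d$ clusters and no fewer, as $d=\min\{k,s\}$ grows. The number of entities plays no role. In fixed dimension, $O(k)$ clusters suffice, and they can be found in polynomial time from a solution of the master problem by repeated calls to the auxiliary problem. With two clusters there is never a gap.

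These are worst-case results. The instances of Section 4 are very large, and our bounds do not explain the small gaps observed in [3] for $k\ge3$. We also leave open the second-order term of $M(k,s)$, the best constant in the plane, and the exact value of $M(3,s)$ for $s\ge2$.
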